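# How far Attouch's Theorem extends: limits of finite-dimensional primal-lower-nice functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levy, Poliquin and Thibault showed that, for equi-primal-lower-nice functions on a Hilbert space satisfying local bounds, Mosco epi-convergence implies graph convergence of the subgradients, which after normalization implies strong epi-convergence. In a separable infinite-dimensional space we determine, locally, the possible limits at each of the three levels. They are the weakly sequentially lower semicontinuous primal-lower-nice functions, all primal-lower-nice functions, and all lower semicontinuous functions. Each limit is reached by a sequence living on prescribed finite-dimensional subspaces. We also show that the middle level is equivalent to Mosco epi-convergence with a quadratic error, and that at no limit can the order of this error be improved. The construction yields a form of Mazur's compactness theorem: a compact subset of an $r$-prox-regular set that lies in an open ball of radius $r$ is contained in a compact $\rho$-prox-regular subset, for every $\rho<r$. An example shows that no larger radius will do.

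## 1. Introduction

In infinite dimensions epi-convergence has several versions, and they carry different information about subgradients. Let $\mathcal X$ be a real Hilbert space. Functions $f_n:\mathcal X\to\mathbb R\cup\{+\infty\}$ *strongly epi-converge* to $f$ on an open set $W$ if, for each $x\in W$, some $x_n\to x$ satisfies $\limsup f_n(x_n)\le f(x)$ and every $x_n\to x$ satisfies $\liminf f_n(x_n)\ge f(x)$. They *Mosco epi-converge* on $W$ if the second inequality also holds for sequences in $W$ converging weakly to $x$.

Attouch's Theorem [1] says that, for convex functions, Mosco epi-convergence amounts to Painlevé-Kuratowski (PK) convergence of the subgradient graphs plus a normalization. Poliquin [16] proved a finite-dimensional version for primal-lower-nice functions. We work near the origin and write $\partial f$ for the proximal subdifferential. A lower semicontinuous (lsc) function $f$, finite at $0$, is *primal-lower-nice* at $0$, with positive constants $\bar\lambda,\bar c,\bar T$, if
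$$f(x')\ge f(x)+\langle u,x'-x\rangle-\tfrac12\max\{\bar T,\|u\|/\bar c\}\,\|x'-x\|^2\tag{1.1}$$
for all $x,x'\in B(0,\bar\lambda)$ and $u\in\partial f(x)$. Its proximal and Clarke subgradients then agree near $0$ [14, Theorem 2.4].

Call $\{f_n\}$ *admissible* if its terms are primal-lower-nice at $0$ with common constants, they have a common lower bound near $0$, and $\{f_n(0)\}$ is bounded. These are the hypotheses of Levy, Poliquin and Thibault [14]. Say that $f_n\to f$ *with subgradients* if, over some neighborhood of $0$, we have both strong epi-convergence and PK convergence of $\operatorname{gph}\partial f_n$ to $\operatorname{gph}\partial f$. By [14, Theorem 3.6], the first requirement follows from the second and a normalization. With [14, Theorem 3.5] this gives, near $0$,
$$\text{Mosco epi-convergence}\ \Longrightarrow\ \text{convergence with subgradients}\ \Longrightarrow\ \text{strong epi-convergence}.$$
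That paper shows by one example each that neither arrow can be reversed. Here we measure the two gaps.

Suppose $\mathcal X$ is separable and infinite-dimensional. Fix finite-dimensional subspaces $\{0\}=E_0\subsetneq E_1\subsetneq\cdots$ with dense union. A *Galerkin sequence* is an admissible sequence in which $\operatorname{dom}f_n$ is a bounded subset of $E_n$. Its terms are weakly lsc. For an lsc function $f$ that is finite at $0$, we prove the following statements near $0$.

1. $f$ is a Mosco epi-limit of a Galerkin sequence if and only if it is primal-lower-nice and weakly sequentially lsc (Theorem 4.2).
2. $f$ is a limit with subgradients of a Galerkin sequence if and only if it is primal-lower-nice (Theorem 4.2).
3. $f$ is always a strong epi-limit of a Galerkin sequence, with any prescribed constants in (1.1) (Theorem 4.4).

Thus the conclusions drawn about the limit in [14] cannot be strengthened, even for finite-dimensional approximations. Theorem 4.1 turns the first arrow into an equivalence by allowing a quadratic error in the Mosco condition. Theorem 4.3 shows that an error of this order occurs at *every* primal-lower-nice limit, convex ones included.

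The main work is to construct the sequences in 1 and 2. For convex $f$ one takes convex hulls of finitely many points of the epigraph. In the nonconvex case such a hull must be projected back onto the epigraph. This creates new directions, and repeating the operation need not terminate. We show that it is nonexpansive for a hyperbolic distance, so that a small perturbation makes it contract. The same argument gives the compactness theorem stated in the abstract (Theorem 5.1), whose radius is optimal (Theorem 5.2).

Work after [14], such as [4], [6] and [20], gives further conditions for convergence of subgradients and normal cones; see [19] for the general theory. We know of no earlier finite-dimensional approximation theorem with uniform constants for primal-lower-nice functions or prox-regular sets. In finite dimensions Theorem 5.1 follows by intersecting with a ball [3, Theorem 3.10]. In infinite dimensions it should be compared with the failure of Mazur's theorem in Hadamard spaces, found by Goodwin [7]; see also Lytchak [15].

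Several tools are borrowed. The quotient $\Phi$ of Section 3 is an extrinsic relative of functions used on hemispheres by Jäger and Kaul [10] and Kendall [11]. The contraction argument is in the spirit of [9], and the regularization in Lemma 3.2 in that of [13]. Theorem 4.4 uses the lifting $x\mapsto(x,\|x\|^2)$, as in [18]. Theorem 5.2 prescribes curvature by Nash twists and Hilbert's identity for fourth powers, a method discussed by Gromov [8].

## 2. Epigraphs of primal-lower-nice functions

We treat sets and epigraphs together. For sets, put $Z=\mathcal X$, $\pi=I$ and $Q=\{0\}$. For epigraphs, put $Z=\mathcal X\times\mathbb R$ with its Hilbert norm, $\pi(x,a)=x$ and $Q=\{0\}\times\mathbb R_+$. The closed unit ball of $Z$ is $\mathbb B$, and $B^\circ$ denotes an open ball.

A vector $\zeta$ is a *proximal normal* to a closed set $S$ at $z\in S$, written $\zeta\in N_S(z)$, if $\langle\zeta,z'-z\rangle\le\sigma\|z'-z\|^2$ for some $\sigma$ and all $z'\in S$. We use three facts from [2, Chapter 1]:

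- if $p$ is a nearest point of $S$ to $b$, then $b-p\in N_S(p)$;
- the points that have a nearest point in $S$ are dense;
- $u\in\partial f(x)$ if and only if $(u,-1)\in N_{\operatorname{epi}f}(x,f(x))$.

**Definition 2.1.** A nonempty closed set $S\subset Z$ is *$r$-regular* if
$$\langle\zeta,z'-z\rangle\le\frac{\|\zeta\|}{2r}\,\|\pi(z'-z)\|^2\qquad(z,z'\in S,\ \zeta\in N_S(z)).\tag{2.1}$$

For sets this is $r$-prox-regularity, or reach at least $r$ [5], [17]. For epigraphs, compare [12]. A dilation of $Z$ reduces to $r=1$.

A *measure* will always be a finitely supported probability measure $\mu$. We write
$$b_\mu=\int z\,d\mu,\qquad V_\mu=\int\|\pi(z-b_\mu)\|^2d\mu,\qquad w(z)=1-\|\pi z\|^2,\qquad U=\{w>0\}.$$
For $\mu_t=(1-t)\mu_0+t\mu_1$ we have
$$V_{\mu_t}=(1-t)V_{\mu_0}+tV_{\mu_1}+t(1-t)\|\pi(b_{\mu_1}-b_{\mu_0})\|^2.\tag{2.2}$$

**Lemma 2.2.** *Let $S$ be closed and satisfy (2.1) with $r=1$ for $z,z'\in S\cap2U$. Put $d=\operatorname{dist}(\cdot,S)$.*

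*(1) Each $b\in U$ with $d(b)<1$ has a unique nearest point $Pb$ in $S$. For two such points,*
$$\Bigl(1-\frac{d(b)+d(b')}2\Bigr)\|Pb-Pb'\|\le\|b-b'\|.$$

*(2) For every measure $\mu$ on $S\cap U$,*
$$d(b_\mu)\le1-\sqrt{1-V_\mu}\le\tfrac12(V_\mu+V_\mu^2)\le V_\mu<1,\qquad \int w\,d\mu\le(1-d(b_\mu))\,w(Pb_\mu).$$

*Proof.* (1) Let $p,p'$ be nearest points to $b,b'$. They lie in $2U$. Adding (2.1) for the normals $b-p$ and $b'-p'$ gives the estimate, and hence uniqueness. For existence, approximate $b$ by points that have nearest points. By the estimate, those nearest points form a Cauchy sequence.

(2) Write $b=b_\mu$, $V=V_\mu$, $d=d(b)$. Suppose first that $d<1$, and let $p=Pb$. Integrating (2.1) with $\zeta=b-p$ gives
$$2d\le V+\|\pi(b-p)\|^2\le V+d^2.$$
Hence $d\le1-\sqrt{1-V}$. With $s=\|\pi p\|$ we also get
$$\int\|\pi z\|^2d\mu=V+\|\pi(b-p)\|^2+2\langle\pi(b-p),\pi p\rangle+s^2\ge2d(1-s)+s^2\ge d(1-s^2)+s^2,$$
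which is the inequality for $w$.

It remains to see that $d<1$. Fix the atoms $z_i$ and vary the weights. Throughout, $V\le v:=\max\|\pi z_i\|^2<1$. The continuous function $\mu\mapsto d(b_\mu)$ vanishes at point masses and omits the interval $(1-\sqrt{1-v},1)$. So it stays below $1$. $\square$

**Lemma 2.3.** *A nonempty closed set $T$ is $\rho$-regular if, for all $z,z'\in T$,*
$$\operatorname{dist}(z+t(z'-z),T)\le\frac t{2\rho}\|\pi(z'-z)\|^2+o(t)\qquad(t\downarrow0).$$

*Proof.* Let $\zeta\in N_T(z)$. Insert an almost nearest point to $z+t(z'-z)$ in the inequality defining $N_T(z)$, divide by $t$, and let $t\downarrow0$. $\square$

Conversely, if $T\subset\mathcal X$ is $\rho$-prox-regular, $z,z'\in T$ and $t\in[0,1]$, then
$$\operatorname{dist}(z+t(z'-z),T)\le\frac{t\|z'-z\|^2}{2\rho}+\frac{t^2\|z'-z\|^4}{2\rho^3}.\tag{2.3}$$
This is trivial when $\|z'-z\|\ge2\rho$. Otherwise it follows from Lemma 2.2 with the origin at the midpoint.

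The next lemma is Rockafellar's well-known approximation of horizontal normals. We include a proof for Hilbert space.

**Lemma 2.4.** *Let $f$ be lsc and let $\zeta=(u,0)$ be a unit proximal normal to $\operatorname{epi}f$ at $(y,a)$. Then $\zeta$ is a limit of positive multiples of vectors $(u_k,-1)$, where $u_k\in\partial f(y_k)$ and $(y_k,f(y_k))\to(y,f(y))$.*

*Proof.* Let $S=\operatorname{epi}f$, $d=\operatorname{dist}(\cdot,S)$ and $p=(y,f(y))$. Since $S+Q=S$, we have $\zeta\in N_S(p)$. For $b=p+s\zeta$ with $s>0$ small,
$$\|z-b\|^2\ge s^2+\tfrac12\|z-p\|^2\qquad(z\in S).\tag{2.4}$$
So if $b_k\to b$ and $z_k$ is nearest to $b_k$, then $z_k\to p$. It suffices to find such points with $b_k-z_k$ not horizontal.

If there are none, then $d^2(c-(0,h))\le d^2(c)+h^2$ for a dense set of $c$ near $b$, and hence for all $c$ near $b$. Subdividing a short vertical segment gives $d(b-(0,h))\le s$ for small $h>0$. Let $z_k\in S$ be a minimizing sequence for this distance. Applying (2.4) to $z_k+(0,h)$ gives $z_k\to p-(0,h)\notin S$, a contradiction. $\square$

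**Proposition 2.5.** *If $f$ is primal-lower-nice at $0$ and $0<R<r\le\min\{\bar\lambda/2,\bar c,1/\bar T\}$, then $\{z\in\operatorname{epi}f:\|\pi z\|\le R\}$ is $r$-regular. Conversely, a function with $\rho$-regular epigraph satisfies (1.1) everywhere, with $\bar c=\rho/\sqrt2$ and $\bar T=\sqrt2/\rho$.*

*Proof.* Over $B^\circ(0,2r)$, inequality (1.1) gives (2.1) for the normals $(u,-1)$. Lemma 2.4 extends it to all proximal normals. Rescale so that $r=1$. By Lemma 2.2(2), if $\mu$ is a measure on $\operatorname{epi}f\cap\{w\ge1-R^2\}$, then $Pb_\mu$ lies in the same set. Apply this to measures with two atoms and use Lemma 2.3. The converse is (2.1) with $\zeta=(u,-1)$. $\square$

## 3. Finite-dimensional approximation

We first find finite sets that are almost closed under averaging followed by projection.

**Proposition 3.1.** *Let $S$ be $1$-regular, $R<1$, and $S_R=\{z\in S:\|\pi z\|\le R\}$. For every nonempty compact $K\subset S_R$ and every $\eta>0$ there is a finite set $A\subset S_R$ such that $K\subset A+\eta\mathbb B$ and*
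$$\operatorname{dist}(Pb_\mu,A)\le\eta\quad\text{for every measure }\mu\text{ on }A.$$

*Proof.* Put $m=1-R^2$ and $\beta(\mu)=Pb_\mu$. By Lemma 2.2, $P$ is Lipschitz with constant $m^{-1/2}$ on $\operatorname{conv}S_R$. For $\mu$ on $S_R$, the same lemma gives
$$\beta(\mu)\in S_R,\qquad w(\beta(\mu))\ge\int w\,d\mu+m\,d(b_\mu).$$
Hence the function $h(z)=\|z\|-w(z)/m$ satisfies $h(\beta(\mu))\le\int h\,d\mu$. The set $D=\{z\in S_R:h(z)\le\max_Kh\}$ is therefore bounded, contains $K$, and contains $\beta(\mu)$ for every $\mu$ on $D$.

Define
$$\Phi(z,z')=\frac{\|z-z'\|}{\sqrt{w(z)w(z')}}\ \ge\ \|z-z'\|.$$
When $\pi=I$, this is an increasing function of the Poincaré distance in the unit ball. The two parts of Lemma 2.2, with the arithmetic-geometric mean inequality, give
$$\Phi(\beta(\mu),\beta(\mu'))\le\frac{\|b_\mu-b_{\mu'}\|}{\sqrt{\int w\,d\mu\int w\,d\mu'}}.\tag{3.1}$$

Fix a point mass $\mu_0$ on $K$, and $\theta\in(0,1)$ with $\theta m^{-1/2}\operatorname{diam}D\le\eta/3$. Put $\beta_\theta(\mu)=\beta((1-\theta)\mu+\theta\mu_0)$. Then $\|\beta_\theta(\mu)-\beta(\mu)\|\le\eta/3$ for $\mu$ on $D$.

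**Claim.** Let $\mu,\mu'$ give the same weights $\lambda_i$ to points $z_i,z_i'\in D$ with $\Phi(z_i,z_i')\le t$ for all $i$. Then
$$\Phi(\beta_\theta(\mu),\beta_\theta(\mu'))\le\gamma t,\qquad\text{where }\gamma=\frac{1-\theta}{1-\theta+\theta m}<1.$$

*Proof of Claim.* Let $W=\int w\,d\mu$ and $W'=\int w\,d\mu'$. By Cauchy-Schwarz, $\|b_\mu-b_{\mu'}\|\le t\sqrt{WW'}$. Mixing with $\mu_0$ multiplies this difference by $1-\theta$. It replaces $W$ by a number at least $(1-\theta)W+\theta m\ge(1-\theta+\theta m)W$, and likewise for $W'$. Now use (3.1).

Let $A_0=K$ and $A_{k+1}=K\cup\{\beta_\theta(\mu):\mu\text{ on }A_k\}$. Each $A_k\subset D$ is totally bounded, because convex hulls and Lipschitz maps preserve total boundedness. By the Claim and induction, each $z\in A_{k+1}$ admits $z'\in A_k$ with $\Phi(z,z')\le\gamma^k\operatorname{diam}D/m$.

Choose $k$ so that this bound is at most $\eta/3$, and let $A\subset A_k$ be a finite $\eta/3$-net. For $\mu$ on $A$, the point $\beta(\mu)$ is within $\eta/3$ of $A_{k+1}$, hence within $2\eta/3$ of $A_k$ and within $\eta$ of $A$. $\square$

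Next we turn such a finite set into a regular set of finite dimension.

**Lemma 3.2.** *Let $E\supset Q$ be a finite-dimensional subspace of $Z$, and let $0<\varepsilon\le1/16$. Suppose the nonempty finite set $A\subset E$ satisfies*
$$\operatorname{dist}(b_\mu,A)\le\tfrac12(V_\mu+V_\mu^2)+\varepsilon^2/4\quad\text{for all }\mu\text{ on }A.\tag{3.2}$$
*Then there is a $(1-\sqrt\varepsilon)^2$-regular set $T=T+Q\subset E$ with*
$$E\cap(A+\varepsilon\mathbb B)\subset T\subset A+Q+2\varepsilon\mathbb B.$$

*Proof.* On $E$ define the continuous function
$$G(z)=\min\Bigl\{\frac{\|z-b_\mu-q\|^2}{2\varepsilon}+\frac{V_\mu}2:\ \mu\text{ on }A,\ q\in Q\Bigr\},$$
and let $T=\{G\le\varepsilon/2\}$. Clearly $T+Q=T$. Point masses give $G\le\operatorname{dist}(\cdot,A+Q)^2/(2\varepsilon)$, which proves the first inclusion.

Take minimizers $(\mu_i,q_i)$ at two points $z_0,z_1$, and put $e_i=z_i-b_{\mu_i}-q_i$. Then
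$$\|\pi(b_{\mu_1}-b_{\mu_0})\|^2\le\frac{\|\pi(z_1-z_0)\|^2}{1-\varepsilon}+\frac{\|e_1-e_0\|^2}\varepsilon.$$
Test $G$ with a convex combination of the minimizers and use (2.2). The terms in $\|e_1-e_0\|^2$ cancel, leaving
$$G((1-t)z_0+tz_1)\le(1-t)G(z_0)+tG(z_1)+\frac{t(1-t)}{2(1-\varepsilon)}\|\pi(z_1-z_0)\|^2.\tag{3.3}$$

Let $G(y)=\varepsilon/2+g$, with minimizer $(\mu,q)$ and $e=y-b_\mu-q$. Then $V_\mu\le\varepsilon+2g$ and $\|e\|\le\|e\|^2/(2\varepsilon)+\varepsilon/2$. By (3.2), some $a\in A+Q$ satisfies
$$\|y-a\|\le\varepsilon+g+\tfrac12(\varepsilon+2g)^2+\varepsilon^2/4\le\varepsilon+\varepsilon^2,$$
provided $g$ is below a positive bound depending on $\varepsilon$. The case $g\le0$ gives the second inclusion.

Now let $g>0$ be small, so that $\|y-a\|>\varepsilon$. Put $\sigma=\varepsilon^{3/2}$, and take $y'\in[y,a]$ with $\|y'-a\|=\varepsilon-\sigma$. Then
$$G(y')\le\varepsilon/2-\sigma+\varepsilon^2/2,\qquad\|y'-y\|\le\sigma+\varepsilon^2,\qquad\|y'-y\|^2\le4\varepsilon^3\le\varepsilon^2/2.$$
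By (3.3), $G(y+\tau(y'-y))\le\varepsilon/2+g-\tau(\sigma-\varepsilon^2)$ for $\tau\in[0,1]$. Taking $\tau=g/(\sigma-\varepsilon^2)$ gives
$$\operatorname{dist}(y,T)\le g\,\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}.$$
For $y=z+t(z'-z)$ with $z,z'\in T$, inequality (3.3) gives $g\le t\|\pi(z'-z)\|^2/(2-2\varepsilon)$. Lemma 2.3 completes the proof. $\square$

**Theorem 3.3.** *Let $\mathcal X$ be separable, with subspaces $E_n$ as in Section 1. Let $S=S+Q$ be $r$-regular, with $\pi S\subset B^\circ(0,r)$. Then there are $\rho_n\to r$, $\varepsilon_n\to0$, and $\rho_n$-regular sets $T_n=T_n+Q$ such that*
$$\pi T_n\subset E_n,\qquad T_n\subset S+\varepsilon_n\mathbb B,\qquad\operatorname{dist}(z,T_n)\to0\ \text{ for every }z\in S.$$
*A given point $z_1\in S$ with $\pi z_1=0$ can be required to lie in every $T_n$.*

*Proof.* Assume $r=1$. Let $z_1,z_2,\dots$ be dense in $S$, and put $Z_n=\pi^{-1}(E_n)$. For each $j$, apply Proposition 3.1 with $K=\{z_1,\dots,z_j\}$ and $\eta=\varepsilon^2/8$, where $\varepsilon=1/(16j)$. By Lemma 2.2, the resulting set $A$ satisfies (3.2) with $\varepsilon^2/8$ in place of $\varepsilon^2/4$.

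Both sides of (3.2) depend continuously on the finitely many atoms, uniformly in the weights. Hence, for $n$ beyond some $n_j$, the orthogonal projection onto $Z_n$ moves the points of $A$ by at most $\varepsilon$, and their image satisfies (3.2). Lemma 3.2 then gives a $(1-\sqrt\varepsilon)^2$-regular set $T\subset Z_n$ with
$$T\subset S+3\varepsilon\mathbb B,\qquad K\subset T+2\varepsilon\mathbb B,\qquad K\cap Z_n\subset T.$$
Take $n_j$ strictly increasing, and use this set for $n_j\le n<n_{j+1}$. For $n<n_1$ use $Q$, or $z_1+Q$ when $z_1$ is prescribed. $\square$

## 4. Mosco convergence and convergence of subgradients

In this section $Z=\mathcal X\times\mathbb R$, and $f$ is lsc and finite at $0$. We say that $f_n\to f$ *with quadratic error* if there are a closed ball $B$ about $0$ and a constant $\kappa\ge0$ such that:

- **(Q1)** each $x\in B^\circ$ admits $x_n\to x$ with $\limsup f_n(x_n)\le f(x)$;
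- **(Q2)** if, along a subsequence, $z_k\in\operatorname{epi}f_{n_k}$, $\pi z_k\in B$, $z_k\to z$ weakly and $\|z_k-z\|\to\delta$, then $\operatorname{dist}(z,\operatorname{epi}f)\le\kappa\delta^2$.

Locally, the case $\kappa=0$ is Mosco epi-convergence. Keeping only the sequences with $\delta=0$ gives strong epi-convergence.

**Theorem 4.1.** *In any Hilbert space, an admissible sequence converges to $f$ with subgradients if and only if it converges to $f$ with quadratic error. In that case $f$ is primal-lower-nice at $0$.*

*Proof.* Under either hypothesis, choose $r$ as in Proposition 2.5 and so small that the assumed convergence holds over $B^\circ(0,2r)$. In particular, strong epi-convergence holds there.

Suppose $u_k\in\partial f_{n_k}(y_k)$ and $(y_k,u_k)\to(y,u)$, with $\|y\|<2r$. Taking $x'=0$ in (1.1) shows that $f(y)<\infty$. Put $p=(y,f(y))$ and $\zeta=(u,-1)$. Let $z_k\in\operatorname{epi}f_{n_k}$ satisfy $\|\pi z_k\|<2r$, $z_k\to z$ weakly, and $\|z_k-z\|\to\delta$. Passing to the limit in (1.1) gives
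$$\langle\zeta,z-p\rangle\le\frac{\|\zeta\|}{2r}\bigl(\|\pi(z-p)\|^2+\delta^2\bigr).\tag{4.1}$$
Every $z\in\operatorname{epi}f$ over $B^\circ(0,2r)$ arises in this way with $\delta=0$. Hence $u\in\partial f(y)$, as in [14, Proposition 3.1].

*Assume convergence with subgradients.* Then (4.1) holds for all subgradients of $f$ over $B^\circ(0,2r)$. By Lemma 2.4 it holds for all proximal normals to $\operatorname{epi}f$ there. The case $\delta=0$ shows that $f$ is primal-lower-nice, and that Lemma 2.2 applies to $r^{-1}\operatorname{epi}f$.

Take $B=B(0,r/2)$, and let $z=(x,a)$ and $\delta$ be as in (Q2), so that $\delta\le r/2$. If $d=\operatorname{dist}(z,\operatorname{epi}f)<r$, apply (4.1) at the nearest point $p$ with $\zeta=z-p$. We get $2rd\le d^2+\delta^2$, and so
$$d\le r-\sqrt{r^2-\delta^2}\le\delta^2/r.$$
The same reasoning applies to every $(x,a')$ with $a'\ge a$. The distance from this point to $\operatorname{epi}f$ is continuous in $a'$, omits $(\delta^2/r,r)$, and is at most $r/2$ for large $a'$. Thus $d<r$ always holds, and (Q2) follows with $\kappa=1/r$.

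*Assume convergence with quadratic error.* It remains to approximate a given $u\in\partial f(x)$ with $x\in B^\circ$. Let $p=(x,f(x))$, and let $\zeta$ be the unit vector along $(u,-1)$. Choose $s>0$ so small that $2\kappa s<1$, $B(x,3s)\subset B$, and $p$ is the unique nearest point of $\operatorname{epi}f$ to $b=p+s\zeta$.

Take $b_n\to b$ having nearest points $z_n$ in $\operatorname{epi}f_n$. By (Q1), $\limsup\|b-z_n\|\le s$. Along any subsequence with $z_n\to z$ weakly and $\|z_n-z\|\to\delta$, we have $\delta\le s$, and (Q2) gives
$$s^2\ge\|b-z\|^2+\delta^2\ge(s-\kappa\delta^2)^2+\delta^2\ge s^2+(1-2\kappa s)\delta^2.$$
So $\delta=0$ and $z\in\operatorname{epi}f$, which forces $z=p$. Therefore $z_n\to p$, and the proximal normals $(b_n-z_n)/s$ tend to $\zeta$. Their last coordinates are eventually negative, so they give $u_n\in\partial f_n(\pi z_n)$ with $u_n\to u$. $\square$

For the rest of this section $\mathcal X$ is separable and infinite-dimensional. Choose unit vectors $e_n\in E_n$ orthogonal to $E_{n-1}$. They tend weakly to $0$.

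**Theorem 4.2.** *(1) Some Galerkin sequence converges to $f$ with subgradients if and only if $f$ is primal-lower-nice at $0$.*

*(2) Some Galerkin sequence Mosco epi-converges to $f$ near $0$ if and only if $f$ is primal-lower-nice at $0$ and weakly sequentially lsc on a ball about $0$.*

*Proof.* The primal-lower-nice property is necessary by Theorem 4.1. Suppose Mosco epi-convergence holds, and let $x_j\to x$ weakly in a small closed ball. Choose $n_j$ increasing and $x_j'$ with $\|x_j'-x_j\|\le1/j$ and $f_{n_j}(x_j')\le f(x_j)+1/j$. Then $f(x)\le\liminf f(x_j)$.

Conversely, let $f$ be primal-lower-nice. Take $R<r$ as in Proposition 2.5, with $f$ bounded below on $B=B(0,R)$. Apply Theorem 3.3 to $S=\operatorname{epi}f\cap\pi^{-1}(B)$, with $z_1=(0,f(0))$. The sets $T_n$ are the epigraphs of functions $f_n$, which form a Galerkin sequence by Proposition 2.5. Condition (Q1) is immediate.

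In (Q2) we may replace the $z_k$ by points of $S$, because $\varepsilon_n\to0$. Suitable convex combinations of their tails converge strongly to $z$, and the corresponding measures have $V_\mu\le\delta^2+o(1)$. Lemma 2.2 gives $\operatorname{dist}(z,S)\le\delta^2/r$. Theorem 4.1 now proves (1).

If $f$ is also weakly sequentially lsc on $B$, then $z\in S$. So (Q2) holds with $\kappa=0$, which proves (2). $\square$

**Theorem 4.3.** *Let $f$ be primal-lower-nice at $0$. There is a Galerkin sequence converging to $f$ with subgradients for which (Q2) fails on every ball about $0$ when $\kappa\delta^2$ is replaced by any function that is $o(\delta^2)$ as $\delta\downarrow0$. In particular, the sequence does not Mosco epi-converge to $f$ on any neighborhood of $0$.*

*Proof.* Let $\{g_n\}$ be given by Theorem 4.2(1). Put $f_1=g_1$, and for $n\ge2$ put
$$f_n(x+se_n)=g_{n-1}(x)-s^2\qquad(x\in E_{n-1},\ |s|\le1),$$
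with the value $+\infty$ elsewhere. The variables separate, so (1.1) holds with $\bar T$ replaced by $\max\{\bar T,2\}$. Condition (Q1) is inherited, and (Q2) holds with $\kappa+1$. By Theorem 4.1, $f_n\to f$ with subgradients.

Every ball about $0$ contains in its interior a point $x$ with a proximal subgradient $u$ [2, Chapter 1]. Take $x_n\to x$ with $g_{n-1}(x_n)\to f(x)$. For small $s>0$, the points $(x_n+se_n,\,g_{n-1}(x_n)-s^2)\in\operatorname{epi}f_n$ tend weakly to $z=(x,f(x)-s^2)$, with $\delta=s$. The proximal subgradient inequality gives
$$\operatorname{dist}(z,\operatorname{epi}f)\ge\frac{s^2-O(s^4)}{\sqrt{1+\|u\|^2}}.\qquad\square$$

**Theorem 4.4.** *Every lsc function $f$ that is finite at $0$ is, near $0$, the strong epi-limit of a Galerkin sequence. The constants $\bar\lambda,\bar c,\bar T$ of the sequence may be prescribed arbitrarily.*

*Proof.* Fix $\rho>0$ and a closed ball $B$ about $0$ on which $f$ is bounded below. Take a dense sequence in $\operatorname{epi}f\cap\pi^{-1}(B)$ starting with $(0,f(0))$. Let $A_n$ be the orthogonal projection onto $E_{n-1}\times\mathbb R$ of its first $j(n)$ terms. Here $j(n)\to\infty$ so slowly that the largest displacement tends to $0$. Define $f_n$ by
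$$\operatorname{epi}f_n=\Bigl\{b_\mu+\frac{V_\mu}{2\rho}(e_n,0):\ \mu\text{ on }A_n\Bigr\}+Q.$$

Let $z,z'$ in this closed set come from $\mu,\mu'$. Since $e_n\perp E_{n-1}$, we have $\|\pi(b_{\mu'}-b_\mu)\|\le\|\pi(z'-z)\|$. By (2.2) and Lemma 2.3, the set is $\rho$-regular. For large $\rho$, Proposition 2.5 gives the prescribed constants. Also $f_n\ge\inf_Bf$ and $f_n(0)\le f(0)$, and (Q1) holds because $A_n\subset\operatorname{epi}f_n$.

Suppose that, along a subsequence, $(x_n,a_n)\in\operatorname{epi}f_n$ comes from $\mu_n$ and $x_n\to x$ strongly. Then $V_{\mu_n}=2\rho\langle x_n,e_n\rangle\to0$, and therefore $\int\|\pi z-x\|^2d\mu_n\to0$. Fix $\alpha<f(x)$. By lower semicontinuity, for large $n$ all atoms over a fixed neighborhood of $x$ have height above $\alpha$. The other atoms have height at least $\inf_Bf$ and total mass tending to $0$. Hence $\liminf a_n\ge\alpha$. $\square$

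## 5. Compact prox-regular subsets

For sets, the approximation can be made exactly from inside, if we ask for compactness in place of finite dimension.

**Theorem 5.1.** *Let $S$ be an $r$-prox-regular subset of a Hilbert space. Let $K\subset S$ be nonempty, compact, and contained in an open ball of radius $r$. For every $\rho<r$ there is a compact convex set $C\supset K$ such that $S\cap C$ is $\rho$-prox-regular.*

*Proof.* We may assume that $K\subset B(0,R)$ with $R<\rho<r$.

**Claim.** Let $r=1$, $\varepsilon\le1/16$ and $R+2\varepsilon<1$. Let $A$ be given by Proposition 3.1 with $\eta=\varepsilon^2$, and put $C'=\operatorname{conv}A+\varepsilon\mathbb B\supset K$. Then $S\cap C'$ is $(1+20\sqrt\varepsilon)^{-1}$-prox-regular.

*Proof of Claim.* Let $H=\operatorname{dist}(\cdot,\operatorname{conv}A)$. Consider $y\in S$ with $h:=H(y)\in(\varepsilon,2\varepsilon]$. Let $b$ be its nearest point in $\operatorname{conv}A$, and put $\nu=(y-b)/h=\nabla H(y)$. By Lemma 2.2(1), $\|y-Pb\|\le h/(1-\varepsilon)$. Hence some $a\in A$ satisfies $\|y-a\|\le(1+3\varepsilon)h\le2h$.

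Since $\langle\nu,y-a\rangle\ge h$, it follows that $\|\nu-(y-a)/h\|^2\le9\varepsilon$. For a unit vector $\zeta\in N_S(y)$, (2.1) gives $\langle\zeta,(y-a)/h\rangle\ge-2h\ge-4\varepsilon$. Therefore
$$\langle\zeta,\nu\rangle\ge-4\sqrt\varepsilon.\tag{5.1}$$

Now take $z,z'\in S\cap C'$ and small $t>0$. Put $z_t=z+t(z'-z)\in C'$, $y=Pz_t$ and $d=\|z_t-y\|$. By (2.3) and Lemma 2.3, it suffices to find a point of $S\cap C'$ within $20\sqrt\varepsilon\,d$ of $y$.

We may suppose that $g:=H(y)-\varepsilon>0$, and use the notation above. Convexity of $H$ and (5.1) give $g\le4\sqrt\varepsilon\,d$. Let $\tau=2g/h$, which is at most $1$ for small $t$, and let $y_\tau=y+\tau(a-y)$. By Lemma 2.2(2),
$$\|Py_\tau-y_\tau\|\le\tau\|a-y\|^2\le\tau h/2=g.$$
Hence $H(Py_\tau)\le(1-\tau)h+g=\varepsilon$ and $\|Py_\tau-y\|\le5g$. This proves the Claim.

Choose $r>r_1>r_2>\dots>\rho$. Repeated use of the Claim, after rescaling, gives closed convex sets $C_k\supset K$ with two properties: $C_k$ lies within $1/k$ of a polytope, and $S_k=S\cap C_1\cap\dots\cap C_k$ is $r_k$-prox-regular. The set $C=\bigcap C_k$ is compact. Any sequence $y_k\in S_k$ is totally bounded and has its cluster points in $S\cap C$. Thus (2.3) passes from the $S_k$ to $S\cap C$, and Lemma 2.3 applies. $\square$

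**Theorem 5.2.** *For every $R>1$ there are a bounded $1$-prox-regular set $S\subset\ell^2$, a compact set $K\subset S$ lying in a ball of radius $R$, and numbers $\rho<1$ and $\eta>0$, such that no compact $\rho$-prox-regular set $T$ satisfies*
$$K\subset T+\eta\mathbb B\quad\text{and}\quad T\subset S+\eta\mathbb B.$$

*Proof.* We embed $N=\mathbb S^2\times\mathbb R$, with points $(x,t)$, so that a subset cannot stop at any *level* $t=\text{const}$ without losing a fixed amount of reach. For each embedding below, translation in $t$ extends to ambient isometries, so all estimates are uniform on $N$.

For an embedding $F$ with closed image, let
$$k(F)=\sup_{p\ne p'}\frac{2\operatorname{dist}\bigl(F(p')-F(p),\ \operatorname{range}dF(p)\bigr)}{\|F(p')-F(p)\|^2}.$$
The image is $1/k(F)$-prox-regular. We will twice use the following observation.

$(*)$ Suppose $F_j\to F$ uniformly, together with first derivatives, and the normal curvatures of $F_j$ are at most $k+o(1)$, where $k\ge k(F)$. Then $k(F_j)\le k+o(1)$.

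Indeed, for points joined by a geodesic of small length $\ell$, Taylor's formula bounds the quotient by $k(1-k\ell/2)^{-2}+o(1)$. For the remaining pairs, the chords of our embeddings are bounded below, so the quotients converge uniformly.

*Step 1: a bounded cylinder.* Fix $1<k<R$. Let $c(t)\in L^2(\mathbb R)$ be translates of a Gaussian, normalized so that $\langle c(s),c(t)\rangle=e^{-(s-t)^2/2}$. The curve $c$ has unit speed, curvature $\sqrt3$ and positive reach. For a large constant $L$, the embedding
$$F_0(x,t)=(x,\ Lc(t/L))$$
has $k(F_0)=1$. Its image is closed and bounded, and meets each closed unit ball centered on it in a compact set. The part with $t\ge0$ contains an infinite $1$-separated set. The next two embeddings add bounded coordinates and keep these properties of the image.

*Step 2: bending the levels.* On $\mathbb S^2$ consider the form
$$\alpha=\textstyle\sum_j\alpha_j\,dx_j=3x_3(x_1dx_2-x_2dx_1)-x_3dx_3,\qquad|\alpha_j|\le3/2.$$
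For a unit tangent vector $v$,
$$(\nabla_v\alpha)(v)=3v_3(x_1v_2-x_2v_1)+x_3^2-v_3^2.$$
Choose $v$ pointing northeast, or arbitrarily at a pole. Then $v_3=x_1v_2-x_2v_1=\sqrt{(1-x_3^2)/2}$, and the expression equals $1$.

Let $F_1$ consist of $F_0$ and the six complex coordinates $\sqrt{\varepsilon(2\pm\alpha_j)}\,e^{i(t\pm x_j)}$. Its induced metric is
$$|dx|^2+dt^2+\varepsilon\,(h+4\alpha\,dt+12\,dt^2),$$
where $h$ is a quadratic form on $\mathbb S^2$ independent of $t$ and $\varepsilon$. In normal coordinates on $\mathbb S^2$, the Christoffel symbols give
$$\operatorname{Hess}t\,(v,v)=-2\varepsilon(\nabla_v\alpha)(v)+O(\varepsilon^2).$$
Let $\nu$ be the unit normal to a level within $N$, pointing toward increasing $t$. At each point, the geodesic of the level in the chosen direction has acceleration $(2\varepsilon+O(\varepsilon^2))\nu$ within $N$. For small $\varepsilon$, $(*)$ gives $k(F_1)\le k$.

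*Step 3: making the level directions extremal.* The cone generated by the forms $\langle\xi,\cdot\rangle^4$ on $\mathbb R^4$ spans all quartic forms. The form $\|\cdot\|^4$ is a positive multiple of their spherical average, so it is interior to this cone. Hence there are finitely many $\xi_j$ such that each quartic form near $(k^2-1)\|\cdot\|^4$ is a combination of the $\langle\xi_j,\cdot\rangle^4$, with positive coefficients that depend affinely on the form.

Let $|\cdot|$ and $\mathrm{II}_1$ be the induced norm and second fundamental form of $F_1$. Let $v^\parallel$ be the component of a tangent vector $v$ along the level. The quartic form
$$\varphi_x(v)=|v^\parallel|^4+(k^2-1)|v|^4-\|\mathrm{II}_1(v,v)\|^2$$
on $x^\perp\times\mathbb R$ tends uniformly to $(k^2-1)\|v\|^4$ as $L\to\infty$ and $\varepsilon\to0$. Extend the difference between these two forms to $\mathbb R^4$ by orthogonal projection. For fixed large $L$ and small $\varepsilon$, we obtain smooth functions $a_j>0$ with $\varphi_x(v)=\sum_ja_j(x)^2\langle\xi_j,v\rangle^4$. Put
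$$F(x,t)=\Bigl(F_1(x,t),\ \bigl(\lambda^{-2}a_j(x)\,e^{i\lambda\langle\xi_j,(x,t)\rangle}\bigr)_j\Bigr).$$

As $\lambda\to\infty$, the new coordinates tend to $0$ in $C^1$, and the induced metric converges in $C^1$. Their second derivatives in direction $v$ have total squared norm $\varphi_x(v)+O(1/\lambda)$, and the tangential part is $O(1/\lambda)$. So the second fundamental form of $F$ satisfies
$$\|\mathrm{II}(v,v)\|^2\to|v^\parallel|^4+(k^2-1)|v|^4.$$
Thus all normal curvatures are at most $k+o(1)$, and those in level directions equal $k+o(1)$.

Choose $k<k_1<k_2<\sqrt{k^2+\varepsilon^2}$, and then $\lambda$ large. By $(*)$, the set $S=F(N)$ is $1/k_1$-prox-regular. By Step 2, through each point of $S$ passes a unit-speed curve $\gamma$, contained in a level, with
$$\gamma''(0)=\mathrm{II}(\gamma'(0),\gamma'(0))+\kappa\nu,\qquad\kappa>0,\qquad\|\gamma''(0)\|>k_2.\tag{5.2}$$
If $\varepsilon$ and $\tau>0$ are small, $K=F(\mathbb S^2\times[0,\tau])$ lies in a ball of radius $R/k_1$.

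**Claim.** A $1/k_2$-prox-regular set $T\subset S$ that contains the levels in an interval $[t_1,t_2]$, with $t_1<t_2$, contains all levels $t\ge t_1$.

*Proof of Claim.* Otherwise, let $[t_1,t_0]$ be the maximal such interval. Some point $p$ of level $t_0$ is a limit of points $p_j\in S\setminus T$. Let $q_j$ be nearest to $p_j$ in $T$. A subsequence of the unit normals $(p_j-q_j)/\|p_j-q_j\|$ converges to a vector tangent to $S$ at $p$. By (2.1), this vector belongs to $N_T(p)$. It must be $\nu$, since $T$ contains the lower side of the level near $p$.

Vectors normal to $S$ at $p$ also belong to the convex cone $N_T(p)$. So $\gamma''(0)\in N_T(p)$ for the curve in (5.2), which lies in $T$. Apply (2.1) with $\zeta=\gamma''(0)$ and $z'=\gamma(s)$, and let $s\to0$. This gives $\|\gamma''(0)\|\le k_2$, a contradiction.

*Step 4: conclusion.* Suppose there are compact $1/k_2$-prox-regular sets $T_n$ with $K\subset T_n+\mathbb B/n$ and $T_n\subset S+\mathbb B/n$. By Brouwer's theorem in charts of uniform size, we can fix $0<\delta<\min\{1/2,1/k_2\}$ with the following property. Any continuous map from $\{t<0\}\subset S$ to $S$ that moves points by at most $\delta$ has $\{t\le-1\}$ in its image.

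Let $t_n$ be the infimum of the levels $t\ge0$ that contain a point farther than $\delta$ from $T_n$. It is finite because $T_n$ is compact. Move $T_n$ by the isometry that shifts $t_n$ to $0$. Passing to a subsequence, assume that $t_n\to t_*\in[0,\infty]$, and that the distance functions of the moved sets converge locally uniformly on $S$. Let $T\subset S$ be the zero set of the limit.

By local compactness of $S$, a point where the limit is at most $\delta$ lies within $\delta$ of $T$. For the same reason (2.3) passes to $T$ for small parameter values, so $T$ is $1/k_2$-prox-regular. By the choice of $t_n$, the set $T$ misses a point of level $0$.

If $t_*<\infty$, then $T$ contains the levels in $[-t_*,-t_*+\tau]$. If $t_*=\infty$, then the projection onto $T$ is continuous on $\{t<0\}$ and moves points by at most $\delta$, so $T$ contains all levels $t\le-1$. Both cases contradict the Claim. Dilating by $k_1$ proves the theorem, with $\rho=k_1/k_2$. $\square$

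*Remark.* Theorem 5.2 shows that the radius in Theorem 5.1 is optimal. It also shows that the ball condition in Theorem 3.3 cannot be replaced by boundedness. It does not identify the optimal radius in Theorem 3.3, since only $K$ lies in the small ball, and it excludes only constants $\rho$ near $r$. We do not know whether Theorem 5.1 holds with $\rho=r$.
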